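# No line-search-free descent method converges on all convex multiobjective problems with locally Lipschitz gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

For one convex objective with a minimizer and a locally Lipschitz gradient, explicit adaptive stepsizes make gradient descent converge without any line search. We prove that this has no multiobjective counterpart. We consider all methods that examine the objectives only at their own iterates and whose steps are sums of common descent directions at current or earlier iterates. For every deterministic method of this kind, we construct two convex $C^\infty$ objectives on the plane, one strongly convex and the other bounded from below, such that no accumulation point of the iterates is Pareto critical. Randomized methods fail with probability arbitrarily close to one for three objectives, and for two if their steps are nonnegative combinations of steepest descent directions. For methods of the latter type with dimension-free first-order rules, an obstruction remains when the gradients have an unknown global Lipschitz constant $L$. On convex bi-objective problems with uniformly bounded initial level sets and initial gradients, they need $\Omega(L^{3/2})$ iterations to reach a fixed accuracy in the standard merit function, whereas backtracking needs $O(L)$. Finally, we give an explicit stepsize that converges for convex objectives with locally Lipschitz gradients, provided that some point weakly dominates all sufficiently distant points.

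*Keywords:* Convex multiobjective programming, steepest descent method, adaptive stepsize, line search, locally Lipschitz gradient, lower complexity bound

## 1. Introduction

This paper concerns the unconstrained problem

$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x)),\tag{1.1}$$

where every $f_i$ is convex and continuously differentiable. Descent methods for (1.1) need no weights fixed in advance. They move along directions that improve all objectives to first order. The basic example is the steepest descent method

$$x^{k+1}=x^k+t_kd(x^k),\tag{1.2}$$

where $-d(x)$ is the shortest convex combination of the gradients at $x$. If $t_k$ is found by Armijo backtracking and the initial level set is bounded, the iterates have accumulation points, and all of them are Pareto critical (Fliege & Svaiter, 2000). No Lipschitz condition is needed for this. With Lipschitz gradients, $O(1/k)$ rates were obtained by Fliege et al. (2019) and Tanabe et al. (2023).

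When $m=1$, backtracking can be dropped. Malitsky & Mishchenko (2020) compute $t_k$ from the last two gradients and prove convergence for every convex function that has a minimizer and a locally Lipschitz gradient. Other rules with this property are due to Hoai et al. (2024) and Latafat et al. (2025).

Hoai & Yen (2025) extended the rule of Hoai et al. (2024) to (1.2) and obtained four algorithms, NSDMO1 to NSDMO4. For two of them they proved convergence and rates. Adagrad-type rules (Gonçalves et al., 2026; De Santis et al., 2026) and auto-conditioned rules (Jiang, 2026) followed.

This theory falls short of the single-objective theory in two ways. First, all four papers assume *globally* Lipschitz gradients, even for convex objectives. Hoai & Yen (2025, Remark 3.5) point out this difference and weigh it against their treatment of some nonconvex problems. Second, the convex rates of Hoai & Yen (2025) and Jiang (2026) involve distances or level sets at an unspecified later iteration, rather than at $x^0$.

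One would like to know whether a better stepsize, a better direction or a better analysis can close these gaps.

**Contributions.** We study *line-search-free descent methods* (Definition 2.3). Such a method may use all local information at its iterates, unlimited memory, any common descent directions and nonnegative momentum. We prove the following.

(i) Every deterministic method in this class fails on some planar problem with two convex $C^\infty$ objectives, where $f_1$ is strongly convex and $f_2$ is bounded from below. Every randomized method fails, with probability as close to one as desired, on a convex $C^\infty$ problem with three objectives and strongly convex $f_1$ (Theorem 3.4).

(ii) If the steps are nonnegative combinations of steepest descent directions, two objectives suffice even against randomization. Here $f_2$ is linear, and on the failure event $\|d(x^k)\|\ge1$ for all $k$ (Theorem 3.4).

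(iii) Suppose that a method as in (ii) uses only function values and inner products of gradients, and is not given the global Lipschitz constant $L$. On a normalized class of convex bi-objective problems, it needs $\Omega(L^{3/2})$ iterations to bring the standard merit function below 1. The hidden constant depends on the method and on the failure probability. Backtracking needs $O(L)$ iterations and $O(\log L)$ rejected trial points (Proposition 4.1 and Theorem 4.2).

(iv) If some point weakly dominates all sufficiently distant points, a fifth variant of NSDMO converges for convex objectives with locally Lipschitz gradients. It has an explicit $O(1/K)$ bound for the best iterate (Theorem 5.3).

The bad problems depend on the method. The negative results do not restrict scalarization, whose steps need not be common descent directions. To our knowledge, they are the first to separate all line-search-free descent methods from backtracking on convex multiobjective problems.

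The closest negative result we know of is that of Patel & Berahas (2024), who show that gradient descent with diminishing stepsizes can diverge on a nonconvex function without a globally Lipschitz gradient. We use three classical tools: the resisting oracle of Nemirovski & Yudin (1983), local smoothing of maxima in the spirit of Guzmán & Nemirovski (2015), and the chain function of Nesterov (2004).

The mechanism itself needs several objectives. A step that overshoots may raise $f_1$ sharply while still lowering $f_2$. The way back is then not a descent direction, and the method continues in a much larger level set.

Section 2 fixes the notation and the class of methods. Section 3 proves the impossibility theorem, and Section 4 proves the complexity bound. Section 5 gives the positive result, and Section 6 concludes.

## 2. Preliminaries

Inequalities between vectors are componentwise, and $B(z,R)$ is the closed Euclidean ball. A vector $s$ is a *descent direction* at $x$ if $\langle\nabla f_i(x),s\rangle<0$ for all $i$. If there is none, $x$ is *Pareto critical*. For convex objectives this is equivalent to *weak efficiency*, meaning that no $x'$ satisfies $F(x')<F(x)$.

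Let $\lambda(x)$ minimize $\|\sum_i\lambda_i\nabla f_i(x)\|$ over the unit simplex, and put $d(x)=-\sum_i\lambda_i(x)\nabla f_i(x)$. We write $d^k=d(x^k)$ and $\lambda^k=\lambda(x^k)$.

**Lemma 2.1** (Fliege & Svaiter, 2000; Chen et al., 2023). *The map $d$ is continuous and vanishes exactly at the Pareto critical points. Moreover, $\langle\nabla f_i(x),d(x)\rangle\le-\|d(x)\|^2$ for every $i$, with equality if $\lambda_i(x)>0$.*

Accuracy is measured by the merit function (Tanabe et al., 2023)

$$u_0(x)=\sup_{x'\in\mathbb R^n}\min_i\big(f_i(x)-f_i(x')\big).$$

It is nonnegative and vanishes exactly at the weakly efficient points. The next estimate is standard; compare Fliege et al. (2019).

**Lemma 2.2.** *Suppose that a step (1.2) with $t_k>0$ satisfies*

$$f_i(x^{k+1})\le f_i(x^k)-\tfrac{t_k}{2}\|d^k\|^2,\qquad i=1,\dots,m.\tag{2.1}$$

*Then, for every $x$,*

$$\|x^{k+1}-x\|^2\le\|x^k-x\|^2-2t_k\min_i\big(f_i(x^{k+1})-f_i(x)\big).\tag{2.2}$$

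*If the steps $k=p,\dots,r-1$ are all of this kind, then*

$$2\Big(\sum_{k=p}^{r-1}t_k\Big)\min_i\big(f_i(x^r)-f_i(x)\big)\le\|x^p-x\|^2.\tag{2.3}$$

*Proof.* Convexity gives $\langle d^k,x^k-x\rangle\le-\sum_i\lambda_i^k(f_i(x^k)-f_i(x))$. Expanding $\|x^k+t_kd^k-x\|^2$ and using (2.1) yields (2.2). Summing (2.2) and using $F(x^r)\le F(x^{k+1})$ yields (2.3). □

The *germ* of $F$ at a point is its behavior on arbitrarily small neighborhoods of that point. It determines the values and all derivatives there.

**Definition 2.3.** A deterministic *line-search-free descent method* computes $x^{k+1}$ from $x^0,\dots,x^k$ and the germs of $F$ at these points. Its steps have the form

$$x^{k+1}-x^k=\sum_{j=0}^ks^{k,j},$$

where each $s^{k,j}$ is zero or a descent direction at $x^j$. The method is of *steepest type* if $s^{k,j}=t_{k,j}d(x^j)$ with $t_{k,j}\ge0$.

A *randomized* method is a family of deterministic methods indexed by a random seed, such that the iterates are measurable for each fixed problem. A method that stops is regarded as taking zero steps from then on.

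We will use the following consequence, called **locality**. Suppose that $F$ and $\tilde F$ agree near the iterates $x^0,\dots,x^k$ generated for $F$. Then, with the same seed, the method generates the same $x^0,\dots,x^{k+1}$ for $\tilde F$.

**Remark 2.4.** Every scheme (1.2) whose stepsize is computed from information at past and present iterates is of steepest type. This includes NSDMO1 to NSDMO4, Adagrad-type rules and the auto-conditioned steepest descent method. Adding momentum with nonnegative coefficients keeps a method in this class. The general definition also allows Newton directions (Fliege et al., 2009) and rescaled directions (Chen et al., 2023; Jiang, 2026), when they are used without a line search.

For the constructions, fix an even $C^\infty$ probability density $\kappa\le1$ supported in $[-1,1]$, and put

$$\phi(t)=\int\max\{t-s,0\}\,\kappa(s)\,ds.$$

Then $\phi(t)=0$ for $t\le-1$ and $\phi(t)=t$ for $t\ge1$. Also $0\le\phi'\le1$, $0\le\phi''\le1$ and $\phi(t)\ge\max\{t,0\}$. For $w>0$, define the *smoothed maximum*

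$$S_w(p,q)=p+w\,\phi\big((q-p)/w\big).$$

**Lemma 2.5.** *Let $p,q$ be convex differentiable functions and $f=S_w(p,q)$.*

*(i) The function $f$ is convex, $f\ge\max\{p,q\}$, and $\nabla f(x)$ is a convex combination of $\nabla p(x)$ and $\nabla q(x)$.*

*(ii) Where $p-q\ge w$, we have $f=p$ and $\nabla f=\nabla p$. Where $q-p\ge w$, we have $f=q$ and $\nabla f=\nabla q$.*

*(iii) If $\nabla p$ and $\nabla q$ are $L'$-Lipschitz and $\|\nabla(q-p)\|\le G$ everywhere, then $\nabla f$ is $(L'+G^2/w)$-Lipschitz.*

*Proof.* The map $S_w$ is convex on $\mathbb R^2$ and nondecreasing in each argument. Moreover, $\nabla f=(1-c)\nabla p+c\nabla q$ with $c=\phi'((q-p)/w)\in[0,1]$. With the properties of $\phi$, this gives (i) and (ii). In (iii), the function $c$ is $(G/w)$-Lipschitz, and the claim follows from the same formula. □

We call a function *regular* if it is convex and $C^\infty$, and both the function and its gradient are globally Lipschitz. By Lemma 2.5, a smoothed maximum of two regular functions is regular.

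## 3. Nonconvergence of line-search-free descent methods for convex multiobjective optimization problems

In this section $n=2$ and $x^0=0$. We treat three settings together.

- **(A)** The method is deterministic, and $F=(f_1,f_2)$.
- **(B)** The method may be randomized, and $F=(f_1,-x_1,-x_2)$.
- **(C)** The method is of steepest type and may be randomized, and $F=(f_1,-x_1-x_2)$.

We will force the iterates up an infinite staircase. Each time they cross a prescribed line, we hide a steep wall of $f_1$ inside the crossing step. Behind the wall, the two coordinates exchange roles.

**Definition 3.1.** A point $x$ is *good* for $F$ if, for one of the two orderings $(a,b)$ of the coordinates,

$$\partial_af_1(x)\le-1,\qquad\partial_bf_1(x)\ge1.$$

In setting (A) we also require $\partial_af_2(x)=0>\partial_bf_2(x)$.

**Lemma 3.2.** *Let $x$ be good. Then $x$ is not Pareto critical. In settings (A) and (B), every descent direction at $x$ has two positive coordinates. In setting (C), $d(x)\ge0$ and $\|d(x)\|\ge1$. Consequently, if $x^0,\dots,x^k$ are good, then $x^{k+1}\ge x^k$.*

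*Proof.* In the coordinates $(a,b)$, write $\nabla f_1(x)=(-\beta,\mu)$ with $\beta,\mu\ge1$. For small $\epsilon>0$, the vector $(1,\epsilon)$ is a descent direction in every setting.

In settings (A) and (B), a descent direction $s$ satisfies $s_b>0$, and therefore $\beta s_a>\mu s_b>0$.

In setting (C), both gradients have $a$-coordinate at most $-1$. Hence $d=d(x)$ satisfies $d_a\ge1$. If $\lambda_1(x)=0$, then $d=(1,1)$. Otherwise Lemma 2.1 gives $\langle\nabla f_2(x),d\rangle\le\langle\nabla f_1(x),d\rangle$, that is,

$$(\mu+1)d_b\ge(\beta-1)d_a\ge0.$$

The last assertion now follows from Definition 2.3. □

The next lemma builds one wall.

**Lemma 3.3.** *Let $h$ be regular on $\mathbb R^2$, let $(a,b)$ be an ordering of the coordinates, and let $r,r',\delta>0$. There is a regular function $h^+$ such that:*

*(i) $h^+=h$ on a neighborhood of $W=\{a\le r,\ b\ge-r\}$;*

*(ii) $f=\frac12\|\cdot\|^2+h^+$ satisfies $\partial_bf\le-1$ and $\partial_af\ge1$ on $Q=\{a\ge r+2\delta,\ b\le r'\}$.*

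*Proof.* Let $G$ be a Lipschitz constant of $h$. For $M\ge G+1$, put

$$g(a,b)=M(a-r-\delta)-(G+r'+1)b.$$

The function $g-h$ is increasing in $a$ and decreasing in $b$. Its maximum on $W$ is therefore attained at $(r,-r)$, and its minimum on $Q$ at $(r+2\delta,r')$. As $M\to\infty$, these two values tend to $-\infty$ and $+\infty$, respectively.

Fix $M$ so that $g-h<-1$ on $W$ and $g-h>1$ on $Q$, and let $h^+=S_1(h,g)$. Lemma 2.5 gives (i). On $Q$ it gives $\partial_af=a+M\ge1$ and $\partial_bf=b-G-r'-1\le-1$. □

**Theorem 3.4.** *Consider a line-search-free descent method in one of the settings (A), (B), (C), and let $\theta\in(0,1)$. There is a problem of the indicated form with convex $C^\infty$ objectives, in which $f_1$ is strongly convex and, in setting (A), $f_2$ is bounded from below, with the following properties. They hold surely in (A), and with probability at least $1-\theta$ in (B) and (C).*

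*(i) No iterate and no accumulation point of $\{x^k\}$ is Pareto critical.*

*(ii) Either $\|x^k\|\to\infty$ and $f_1(x^k)\to+\infty$, or $\{x^k\}$ converges. In the latter case, the method with the same seed also converges to a noncritical point on a convex problem with globally Lipschitz gradients and strongly convex $f_1$.*

*(iii) In setting (C), $\|d(x^k)\|\ge1$ for all $k$.*

*Proof.* Let $(a_j,b_j)$ denote the coordinate functions $(x_1,x_2)$ for even $j$ and $(x_2,x_1)$ for odd $j$. Thus $a_{j+1}=b_j$ and $b_{j+1}=a_j$. The proof has three parts.

**Part 1: the finite stages in settings (B) and (C).** We construct regular functions $h_j$, numbers $r_j\uparrow\infty$ and quadrants

$$Q_j=\{a_j\le r_j,\ b_j\ge c_j\}.$$

Let $F^j$ be the problem whose first objective is $\frac12\|x\|^2+h_j(x)$. Every point of $Q_j$ will be good for $F^j$. For the run on $F^j$, put

$$T_j=\inf\{k:a_j(x^k)>r_j\}\in\mathbb N\cup\{\infty\}.$$

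We also construct decreasing events $E_j$ with $\mathbb P(E_j)\ge1-\theta(1-2^{-j})$, on which

$$x^k\text{ is good for }F^j\text{ for every }k<T_j.\tag{3.1}$$

A nondecreasing sequence can leave $Q_j$ only by violating $a_j\le r_j$. Lemma 3.2 and induction therefore give the following fact.

(∗) *Suppose that $x^0,\dots,x^{p-1}$ are good, that $x^p\in Q_j$, and that all points of $\{x\in Q_j:x\ge x^p\}$ are good. Then $p<T_j$, and $x^k$ lies in this set for $p\le k<T_j$. In particular, (3.1) holds.*

Start with $r_0=2$, $c_0=0$ and $h_0(x)=x_2-3x_1$. Every point of $Q_0$ is good, so (∗) with $p=0$ gives (3.1) on the whole probability space $E_0$.

Suppose that stage $j$ is complete. On $\{T_j<\infty\}$, the overshoot $a_j(x^{T_j})-r_j$ is positive and $b_j(x^{T_j})$ is finite. Hence there are deterministic numbers $\delta>0$ and $r_{j+1}\ge r_j+1$ such that the quadrant

$$Q_{j+1}=\{a_j\ge r_j+2\delta,\ b_j\le r_{j+1}\}$$

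satisfies

$$\mathbb P\big(T_j<\infty,\ x^{T_j}\notin Q_{j+1}\big)\le\theta2^{-j-1}.$$

Remove this event from $E_j$ to obtain $E_{j+1}$. Obtain $h_{j+1}$ from Lemma 3.3, applied to $h_j$, $(a_j,b_j)$, $r_j$, $r_{j+1}$ and $\delta$. Every point of $Q_{j+1}$ is then good for $F^{j+1}$.

Fix a seed in $E_{j+1}$. By (3.1) and Lemma 3.2, the iterates with $k<T_j$ are nonnegative. They therefore lie in $\{a_j\le r_j,\ b_j\ge-r_j\}$, near which $F^{j+1}=F^j$. By locality, the two runs agree up to and including index $T_j$, and the iterates before $T_j$ remain good.

If $T_j=\infty$, all iterates are good for $F^{j+1}$. Otherwise $x^{T_j}\in Q_{j+1}$, and (∗) applies at stage $j+1$ with $p=T_j$. In both cases (3.1) holds at stage $j+1$.

**Part 2: the limit in settings (B) and (C).** All $h_i$ with $i\ge j$ agree on $[-r_j,r_j]^2$. They thus define a convex $C^\infty$ function $h$ on the plane. Let $F$ be the problem with $f_1=\frac12\|\cdot\|^2+h$, and fix a seed in $E=\bigcap_jE_j$. Note that $\mathbb P(E)\ge1-\theta$.

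For any $K$, the iterates $x^0,\dots,x^K$ generated for $F$ lie in $(-r_j,r_j)^2$ when $j$ is large. By locality they are also the iterates for $F^j$, and $K<T_j$. By (3.1) they are good for $F^j$, and hence for $F$.

Lemma 3.2 now gives (iii) and shows that $\{x^k\}$ is nondecreasing. If the sequence is unbounded, then $\|x^k\|\to\infty$, and $f_1(x^k)\to+\infty$ by strong convexity.

If it is bounded, it converges. In settings (B) and (C) the good points form a closed set, so the limit is not critical. For large $j$, the sequence and its limit lie in $(-r_j,r_j)^2$. It is then also the run on $F^j$, whose gradients are globally Lipschitz. This proves (i) and (ii).

**Part 3: setting (A).** We construct $h_j$, $r_j$ and $Q_j$ as before. Since the method is deterministic, we can ensure $x^{T_j}\in Q_{j+1}$ whenever $T_j<\infty$.

The second objective of $F^j$ is now a regular function $\psi_j$ that is bounded from below and nonincreasing in each variable. Let $\sigma(t)=\ln(1+e^{-t})$. This function is regular and positive, $\sigma'<0$, and $\sigma(t)<1$ for $t\ge0$.

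We maintain the hypotheses of (∗) at stage $j$, with $p=0$ for $j=0$ and $p=T_{j-1}$ for $j\ge1$. They hold at stage $0$ with $\psi_0(x)=\sigma(x_2)$.

If $T_j=\infty$, we stop and take $F=F^j$. By (∗), the sequence is good and nondecreasing, and its tail lies in a closed set of good points. Thus (i) and (ii) hold.

Otherwise put $y^j=x^{T_j-1}$ and $z^j=x^{T_j}$. The step between these points is nonzero, so Lemma 3.2 gives $z^j>y^j$. Along this step $\psi_j$ is nonincreasing, and its initial slope is negative because $y^j$ is good. We can therefore choose $w\in(0,2^{-j}]$ with

$$5w\le\psi_j(y^j)-\psi_j(z^j).$$

Define

$$\tilde g(x)=\psi_j(y^j)-3w+w\,\sigma\big(b_{j+1}(x)+r_j\big),\qquad\psi_{j+1}=S_w(\psi_j,\tilde g).$$

The function $\psi_{j+1}$ is regular, bounded from below and nonincreasing in each variable. On the box $B_j=\{x:(-r_j,-r_j)\le x\le y^j\}$ we have

$$\psi_j(x)\ge\psi_j(y^j)>\tilde g(x)+2w.$$

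On $\{x\ge z^j\}$ we have

$$\psi_j(x)\le\psi_j(y^j)-5w<\tilde g(x)-2w.$$

Hence $\psi_{j+1}=\psi_j$ near $B_j$, and $\psi_{j+1}=\tilde g$ near $\{x\ge z^j\}$.

The iterates before $T_j$ lie in $B_j$. As in Part 1, they are unchanged and remain good, and the next iterate is still $z^j$. All points of $\{x\in Q_{j+1}:x\ge z^j\}$ are good for $F^{j+1}$, by Lemma 3.3 and the form of $\tilde g$. So the hypotheses of (∗) hold at stage $j+1$.

Suppose that the construction never stops. Then $T_{j+1}>T_j$, so $y^{j+1}\ge z^j>y^j$ and $a_j(y^{j+1})>r_j$. Both coordinates of $y^j$ thus tend to $+\infty$. The boxes $B_j$ increase, and their interiors cover the plane. The $\psi_j$ therefore define a convex $C^\infty$ function $f_2$ that is nonincreasing in each variable and equals $\psi_j$ on $B_j$. Define $f_1$ as in Part 2.

By the locality argument of Part 2, the run on $F$ is good and nondecreasing, and it contains every $y^j$. Hence $\|x^k\|\to\infty$, which gives (i) and (ii).

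Finally, $\psi_{j+1}\ge\tilde g$ gives $f_2(y^{j+1})\ge f_2(y^j)-3\cdot2^{-j}$. Every point of the plane lies below some $y^j$, so $f_2$ is bounded from below. □

All these problems have compact level sets, so the convergence theorem of Fliege & Svaiter (2000) for Armijo backtracking applies to each of them.

**Corollary 3.5.** *Fix any of NSDMO1 to NSDMO4, with any admissible parameters and a stopping tolerance of at most 1. There is a strongly convex $f_1\in C^\infty(\mathbb R^2)$ such that, for $F=(f_1,-x_1-x_2)$ and $x^0=0$, the algorithm never stops, $\|d^k\|\ge1$ for all $k$, and $f_1(x^k)\to+\infty$.*

*Proof.* Apply Theorem 3.4 in setting (C). For globally Lipschitz gradients, the stepsizes of all four algorithms are bounded away from zero (Hoai & Yen, 2025, Lemma 3.6). Together with $\|d^k\|\ge1$, this excludes the second alternative in (ii). □

**Remark 3.6.** In their experiments, Hoai & Yen (2025) choose $t_0$ by one Armijo search starting from 1. This does not help. On $[-2,2]^2$, our $f_1$ equals $\frac12\|x\|^2$ plus a linear function, and $\|d^0\|\le\sqrt2$. Hence any Armijo parameter in $(0,\frac12]$ accepts $t_0=1$.

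## 4. A lower complexity bound for convex problems with globally Lipschitz gradients

For $L\ge1$, let $\mathcal P_m(L)$ be the class of pairs $(F,x^0)$, in any dimension, in which $F$ has $m$ convex objectives with $L$-Lipschitz gradients and

$$\max_i\|\nabla f_i(x^0)\|\le2,\qquad\{x:F(x)\le F(x^0)\}\subset B(x^0,10).$$

We first record what backtracking achieves without knowing $L$.

**Proposition 4.1.** *In (1.2), start from $t_{-1}=1$ and obtain $t_k$ by halving $t_{k-1}$ as many times as are needed for (2.1) to hold. On $\mathcal P_m(L)$, this method rejects at most $1+\log_2L$ trial points in total, and $u_0(x^K)\le100L/K$ for $K\ge1$.*

*Proof.* By Lemma 2.1 and the descent lemma, every stepsize $t\le1/L$ is accepted. Hence $t_k\ge1/(2L)$, which also bounds the number of halvings. Since $F(x^K)\le F(x^0)$, the supremum defining $u_0(x^K)$ can be restricted to the initial level set. Now apply (2.3). □

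Call a method of steepest type *dimension-free* if its coefficients $t_{k,j}$ depend only on the seed, on the objective values at $x^0,\dots,x^k$, and on the inner products of the gradients at these points. In particular, it is not given $L$. NSDMO1 to NSDMO4 are of this kind, as are the rule of De Santis et al. (2026) and the steepest descent rule of Jiang (2026).

**Theorem 4.2.** *Consider a possibly randomized, dimension-free method of steepest type, and let $\theta\in(0,1)$. There are $c>0$ and $L_0$, depending only on the method and $\theta$, with the following property. For every $L\ge L_0$ there is a problem in $\mathcal P_2(L)$ on which, with probability at least $1-\theta$,*

$$u_0(x^k)\ge1\qquad\text{for all }k\le cL^{3/2}.$$

*Proof.* One overshoot will raise $f_1$ by an amount of order $L$. This enlarges the level set to a radius of order $L$, which leaves room for a chain function of length of order $L^{3/2}$.

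**Part 1: the parameters.** Run the method from the origin of $\mathbb R^2$ on $f_1=f_2=-x_1-x_2$. Its iterates are $(\alpha_k,\alpha_k)$ with $\alpha_k$ nondecreasing. Let $T=\inf\{k:\alpha_k>1\}$. Choose $\delta\in(0,1]$ so that the event

$$E=\{T=\infty\}\cup\{T<\infty,\ \alpha_T\ge1+2\delta\}$$

has probability at least $1-\theta$. The number $\delta$ does not depend on $L$. Put

$$\Lambda=\frac{\delta L}{40},\quad N=\Big\lfloor\frac{\delta\Lambda^{3/2}}{50}\Big\rfloor,\quad\gamma=\sqrt{\frac{2\Lambda}{N}},\quad\rho=\frac{7N}{\sqrt\Lambda},\quad w=\frac{\delta\Lambda}{2}.$$

For all large $L$ we have $\delta\Lambda\ge100$, $N\ge2\Lambda$ and $N\ge cL^{3/2}$, where $c>0$ depends only on $\delta$. It follows that $\gamma\le1$, $\rho\ge2$ and

$$3\rho+8\le w.\tag{4.1}$$

**Part 2: the chain function.** Let $V_k\subset\mathbb R^{2N}$ be the span of the first $k$ unit vectors. Define $(Ay)_j=y_j-y_{j+1}$ with $y_{2N+1}=0$, so that $\|A\|\le2$. Let

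$$\omega(v)=\max\{\langle u,v\rangle-\tfrac12\|u\|^2:u\ge0,\ \|u\|\le1\}.$$

This function is convex, and $0\le\omega(v)\le\frac12\|v\|^2$. Its gradient is the projection of $v$ onto the feasible set, namely $v_+/\max\{1,\|v_+\|\}$, where $v_+$ is the positive part of $v$. In particular, the gradient is 1-Lipschitz. Define the convex function

$$H(y)=-y_1+(1-\gamma)\phi(y_1-3)+\Lambda\,\omega(Ay-3e_1)+3\phi(\|y\|-\rho-1).$$

For $r\ge2$, the gradient and the Hessian of $y\mapsto\phi(\|y\|-r)$ have norm at most 1. Therefore $\|\nabla H\|\le2\Lambda+4$, and $\nabla H$ is $(4\Lambda+4)$-Lipschitz. The formula also shows that

$$H(se_1)=-s,\quad\nabla H(se_1)=-e_1\qquad(0\le s\le2),\tag{4.2}$$

$$\nabla H(V_k)\subset V_{k+1}\qquad(1\le k<2N).\tag{4.3}$$

The sum of the first two terms of $H$ is at least $-3-\gamma(y_1-3)$, with equality for $y_1\ge4$. Let $y\in V_k$ with $1\le k\le2N$. The vector $u=(\gamma/\Lambda)(e_1+\dots+e_k)$ has norm at most $2/\sqrt\Lambda\le1$. Inserting it in the definition of $\omega$ gives

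$$\Lambda\,\omega(Ay-3e_1)\ge\gamma(y_1-3)-k/N.$$

Consequently,

$$H\ge-4\ \text{ on }V_N,\qquad H(y)\ge\max\{-5,\ 3\|y\|-3\rho-8\}\ \text{ for all }y.\tag{4.4}$$

Let $y^*$ solve $Ay^*-3e_1=(\gamma/\Lambda)(1,\dots,1)$. Its coordinates are positive and decreasing, and $y_1^*=3+4/\gamma\le7/\gamma$. Hence $\|y^*\|\le7\sqrt{2N}/\gamma=\rho$, and

$$H(y^*)\le-7+N\gamma^2/\Lambda=-5.\tag{4.5}$$

**Part 3: the problem.** For $x=(a,y)\in\mathbb R\times\mathbb R^{2N}$, set

$$f_2(x)=-a+H(y),\qquad f_1=S_w(p,q),$$

where

$$p(x)=-a-y_1+2\phi(\|y\|-3),\qquad q(x)=f_2(x)+\Lambda(a-1-\delta).$$

Take $x^0=0$. Both objectives are convex, and $\|\nabla(q-p)\|\le3\Lambda+7\le4\Lambda$. By Lemma 2.5, both gradients are Lipschitz with constant at most

$$4\Lambda+4+32\Lambda/\delta\le L.$$

We identify the objectives on two sets. On

$$\Sigma=\{(a,se_1):0\le a\le1,\ 0\le s\le2\},$$

relation (4.2) gives $q-p\le-\delta\Lambda<-w$. On $\Sigma$, both objectives therefore equal $-a-s$ and have gradient $(-1,-e_1)$.

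On the half-space $\Pi=\{a\ge1+2\delta\}$, we use (4.1), (4.4) and $\phi(\|y\|-3)\le\|y\|$ to obtain

$$q-p\ge\delta\Lambda+H(y)-3\|y\|\ge\delta\Lambda-3\rho-8\ge w.$$

Thus $f_1=q$ on $\Pi$, and the two gradients there are $(\Lambda-1,\nabla H(y))$ and $(-1,\nabla H(y))$. Their shortest convex combination gives

$$d(a,y)=(0,-\nabla H(y))\qquad\text{on }\Pi.\tag{4.6}$$

Since $0\in\Sigma$, we have $F(0)=0$, and both initial gradients have norm $\sqrt2$. If $f_1(a,y)\le0$, then

$$0\ge q\ge-a-5+\Lambda(a-2),\qquad0\ge p\ge-a+\|y\|-6.$$

These inequalities give $-6\le a\le3$ and $\|y\|\le a+6$. Hence $a^2+\|y\|^2\le90$, and the problem belongs to $\mathcal P_2(L)$.

**Part 4: the run.** Fix a seed in $E$. At the points $(\alpha,\alpha e_1)\in\Sigma$, the method receives the same values and inner products as in Part 1. Therefore $x^k=(\alpha_k,\alpha_ke_1)$ for all $k\le T$.

For $k<T$, comparison with $(\alpha_k,(\alpha_k+1)e_1)\in\Sigma$ gives $u_0(x^k)\ge1$.

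If $T<\infty$, then $T\ge1$ and $x^T\in\Pi$. Each steepest descent direction before $T$ equals $(1,e_1)$, and those on $\Pi$ are given by (4.6). Since all coefficients $t_{k,j}$ are nonnegative, the iterates never leave $\Pi$. By (4.3) and induction, $x^k=(a^k,y^k)$ satisfies $y^k\in V_{k-T+1}\subset V_N$ for $T\le k\le N$.

Replacing $y^k$ by $y^*$ stays within $\Pi$ and lowers both objectives by $H(y^k)-H(y^*)$. By (4.4) and (4.5), this amount is at least 1. Thus $u_0(x^k)\ge1$ for all $k\le N$. □

**Remark 4.3.** It follows that no dimension-free method of steepest type satisfies $\min_{k\le K}u_0(x^k)\le CL/K$ on $\mathcal P_2(L)$ with $C$ independent of $L$ and $K$. The same is true if the first $O(L)$ iterations are exempted. The bound of Proposition 4.1, which uses only the initial level set, is therefore out of reach for all these methods.

## 5. An adaptive stepsize for a class of convex problems with locally Lipschitz gradients

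We now give a condition under which line search can be dropped.

**Assumption 1.** *Every $f_i$ is convex and has a locally Lipschitz gradient.*

**Assumption 2.** *There are $z\in\mathbb R^n$ and $R\ge\|x^0-z\|$ such that $F(z)\le F(x)$ whenever $\|x-z\|>R$.*

Assumption 2 holds if every objective is coercive. More generally, it holds if the noncoercive objectives have a common minimizer, which can be taken as $z$. For $m=1$, it holds whenever a minimizer exists.

We keep the update of Hoai & Yen (2025) and change only the curvature estimate. The new estimate is the largest reciprocal of the short stepsizes of Barzilai & Borwein (1988). For one objective, this quotient is also used by Latafat et al. (2025).

---

**Algorithm 5.1**

**Step 0.** Choose $x^0$, $t_0>0$, $0<\eta_1<\eta_0\le\frac12$, and a summable sequence $\varepsilon_k\ge0$. Set $k=0$.

**Step 1.** Compute $d^k$. If $d^k=0$, stop. Otherwise set $s^k=t_kd^k$ and $x^{k+1}=x^k+s^k$.

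**Step 2.** With $y_i^k=\nabla f_i(x^{k+1})-\nabla f_i(x^k)$ and the convention $0/0=0$, set

$$L_k=\max_i\frac{\|y_i^k\|^2}{\langle y_i^k,s^k\rangle},\qquad t_{k+1}=\begin{cases}\eta_1/L_k,&t_kL_k>\eta_0,\\(1+\varepsilon_k)t_k,&t_kL_k\le\eta_0.\end{cases}$$

Increase $k$ by one and go to Step 1.

---

Call iteration $k$ *safe* if $t_kL_k\le\eta_0$, and *unsafe* otherwise. Unsafe steps are not rejected. Put

$$\nu=\eta_1/\eta_0<1,\qquad P=\prod_k(1+\varepsilon_k)<\infty.$$

If the algorithm stops, it has found a weakly efficient point, so we assume that it does not stop. The next lemma is the usual cocoercivity inequality in local form. It shows that $L_k$ is well defined.

**Lemma 5.1.** *Let $f$ be convex and differentiable on $\mathbb R^n$, and let $\nabla f$ be $L$-Lipschitz on $B(z,3D)$, where $L>0$. For $x,x'\in B(z,D)$ and $y=\nabla f(x')-\nabla f(x)$, we have $\|y\|^2\le L\langle y,x'-x\rangle$.*

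*Proof.* The function $f-\langle\nabla f(x),\cdot\rangle$ is minimized at $x$, and $x'-y/L\in B(z,3D)$. The descent lemma between $x'$ and $x'-y/L$ gives

$$f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\ge\|y\|^2/(2L).$$

Add the same inequality with $x$ and $x'$ exchanged. □

**Lemma 5.2.** *Under Assumption 1, every safe iteration satisfies (2.1), and the unsafe steps have total length at most $P\|s^0\|/(1-\nu)$.*

*Proof.* The definition of $L_k$ and the Cauchy–Schwarz inequality give $\langle y_i^k,s^k\rangle\le L_k\|s^k\|^2$. In a safe iteration, convexity and Lemma 2.1 then give

$$f_i(x^{k+1})-f_i(x^k)\le\langle\nabla f_i(x^k)+y_i^k,s^k\rangle\le-(1-\eta_0)t_k\|d^k\|^2.$$

This proves (2.1).

For any iteration, put $\tau=t_kL_k$ and $\bar y=\sum_i\lambda_i^ky_i^k$. Jensen's inequality gives $\|\bar y\|^2\le\tau\langle\bar y,d^k\rangle$, which is equivalent to $\|\bar y-\frac\tau2d^k\|\le\frac\tau2\|d^k\|$. The vector $\bar y-d^k$ is a convex combination of the gradients at $x^{k+1}$. Hence

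$$\|d^{k+1}\|\le\|d^k-\bar y\|\le\big(|1-\tfrac\tau2|+\tfrac\tau2\big)\|d^k\|=\max\{1,\tau-1\}\|d^k\|.$$

A safe iteration therefore gives $\|s^{k+1}\|\le(1+\varepsilon_k)\|s^k\|$. An unsafe one gives

$$\|s^{k+1}\|\le\frac{\eta_1}{\tau}\max\{1,\tau-1\}\|s^k\|\le\nu\|s^k\|.$$

Thus an unsafe step preceded by $j$ other unsafe steps has length at most $P\nu^j\|s^0\|$. Summing over $j$ completes the proof. □

**Theorem 5.3.** *Suppose that Assumptions 1 and 2 hold. Put*

$$D=R+\frac{Pt_0\|d^0\|}{1-\nu},$$

*let $L>0$ be a Lipschitz constant of all the gradients on $B(z,3D)$, and set*

$$t_{\min}=\min\{t_0,\eta_1/L\},\qquad J=\frac{\ln(Pt_0/t_{\min})}{\ln(1/\nu)}.$$

*Then Algorithm 5.1 has the following properties.*

*(i) All iterates lie in $B(z,D)$, $t_k\ge t_{\min}$ for all $k$, and at most $J$ iterations are unsafe.*

*(ii) The sequence $\{x^k\}$ converges to a weakly efficient point.*

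*(iii) For every $K>J$,*

$$\min_{k\le K}u_0(x^k)\le\frac{2PD^2}{(1-\nu)\,t_{\min}\,(K-J)}.$$

*Proof.* (i) Consider a safe iteration. If $\|x^{k+1}-z\|>R$, then Assumption 2 and (2.2) give $\|x^{k+1}-z\|\le\|x^k-z\|$. Hence $\max\{R,\|x^k-z\|\}$ can increase only in unsafe iterations. By Lemma 5.2, it never exceeds $D$.

Lemma 5.1 now gives $L_k\le L$, and so $t_k\ge t_{\min}$. Each unsafe iteration multiplies the stepsize by less than $\nu$. After $j$ of them we have $t_{\min}\le P\nu^jt_0$, that is, $j\le J$.

(ii) By (i), inequality (2.1) holds for all large $k$. Since the iterates are bounded and $t_k\ge t_{\min}$, it follows that $d^k\to0$. Let $\bar x$ be an accumulation point. It is critical by Lemma 2.1, and $F(\bar x)\le F(x^k)$ for all large $k$. By (2.2), $\|x^k-\bar x\|$ is eventually nonincreasing. Hence $x^k\to\bar x$.

(iii) Let $u=\min_{k\le K}u_0(x^k)$. By Assumption 2, the supremum defining $u_0$ can be restricted to $B(z,R)$. Split the safe iterations among $0,\dots,K-1$ into maximal blocks of consecutive indices. For each block $I$, inequality (2.3) gives

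$$2u\sum_{k\in I}t_k\le(D+R)^2\le4D^2.$$

If $I$ is followed by $j$ unsafe iterations before $K$, then $t_{\min}\le t_K\le P\nu^jt_k$ for all $k\in I$. Therefore

$$u\,|I|\le2PD^2\nu^j/t_{\min}.$$

Different blocks have different values of $j$, and their total length is at least $K-J$. Summing the geometric series proves the bound. □

**Remark 5.4.** Theorem 5.3 shows that two features of the negative results cannot be removed.

(i) Consider convex bi-objective problems with locally Lipschitz gradients and strongly convex $f_1$. Algorithm 5.1 solves all those in which $f_2$ attains its infimum. If $f_2$ is only required to be bounded from below, no deterministic line-search-free descent method solves them all, by Theorem 3.4.

(ii) Algorithm 5.1 is dimension-free. On $\mathcal P_1(L)$ we can take a minimizer as $z$ and $R=10$, so $D$ is bounded independently of $L$. The algorithm then reaches $u_0<1$ in $O(L)$ iterations. Thus Theorem 4.2 is false for one objective.

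## 6. Conclusions

For descent methods on convex problems, line search can be dropped when there is one objective, but not in general when there are several. Under local Lipschitz continuity, no method covered by Definition 2.3 converges on all convex problems with compact level sets. Under global Lipschitz continuity with an unknown constant, every dimension-free method of steepest type is polynomially slower than backtracking in the worst case. Assumption 2 is a sufficient condition under which an explicit stepsize works.

We do not know whether the exponent $3/2$ is optimal, or whether randomized methods with arbitrary descent directions must fail for two objectives. It is also open whether a number of rejected steps bounded independently of the problem can restore convergence.

## References

Barzilai, J., & Borwein, J. M. (1988). Two-point step size gradient methods. *IMA Journal of Numerical Analysis*, 8, 141–148.

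Chen, J., Tang, L., & Yang, X. (2023). A Barzilai-Borwein descent method for multiobjective optimization problems. *European Journal of Operational Research*, 311, 196–209.

De Santis, M., Eichfelder, G., & Porcelli, M. (2026). Objective-function free multi-objective optimization: rate of convergence and performance of an Adagrad-like algorithm. arXiv:2602.05893.

Fliege, J., Graña Drummond, L. M., & Svaiter, B. F. (2009). Newton's method for multiobjective optimization. *SIAM Journal on Optimization*, 20, 602–626.

Fliege, J., & Svaiter, B. F. (2000). Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 51, 479–494.

Fliege, J., Vaz, A. I. F., & Vicente, L. N. (2019). Complexity of gradient descent for multiobjective optimization. *Optimization Methods and Software*, 34, 949–959.

Gonçalves, M. L. N., Grapiglia, G. N., & Melo, J. G. (2026). An adaptive line-search-free multiobjective gradient method and its iteration-complexity analysis. Preprint, Optimization Online.

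Guzmán, C., & Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 1–14.

Hoai, P. T., Vinh, N. T., & Chung, N. P. H. (2024). A novel stepsize for gradient descent method. *Operations Research Letters*, 53, 107072.

Hoai, P. T., & Yen, H. T. H. (2025). Steepest descent method using novel adaptive stepsizes for unconstrained nonlinear multiobjective programming. Preprint, Optimization Online.

Jiang, S. (2026). Auto-conditioned gradient descent methods for multiobjective optimization. arXiv:2611.17949.

Latafat, P., Themelis, A., Stella, L., & Patrinos, P. (2025). Adaptive proximal algorithms for convex optimization under local Lipschitz continuity of the gradient. *Mathematical Programming*. arXiv:2301.04431.

Malitsky, Y., & Mishchenko, K. (2020). Adaptive gradient descent without descent. In *Proceedings of the 37th International Conference on Machine Learning* (pp. 6702–6712).

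Nemirovski, A. S., & Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Patel, V., & Berahas, A. S. (2024). Gradient descent in the absence of global Lipschitz continuity of the gradients. *SIAM Journal on Mathematics of Data Science*, 6.

Tanabe, H., Fukuda, E. H., & Yamashita, N. (2023). Convergence rates analysis of a multiobjective proximal gradient method. *Optimization Letters*, 17, 333–350.
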